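# Slice Fusion: Polylogarithmic Rounds and Near-Linear Communication for Well-Conditioned Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fusion problem asks for a draw from a posterior on $\mathbb R^d$ that is a product of factors held on different machines. Two costs govern its scalability: how often the machines synchronise, and how much they transmit. We show that, for well-conditioned posteriors, both can be made small together, even at very high accuracy. Suppose that the log posterior has an $L$-Lipschitz gradient, that the posterior satisfies a log-Sobolev inequality with constant $L/\kappa$, and that $L$ and $\kappa$ are known. Suppose also that the machines share random numbers and a point whose log density is within $d$ of the maximum. We obtain a draw with total variation error $\varepsilon$ in $O(\kappa\log^5(\kappa d/\varepsilon))$ rounds, in each of which a machine sends $2d$ numbers of logarithmic length. The method uses no derivatives and makes no assumption on the shape of the individual factors. For fixed $\kappa$, the communication per machine is optimal up to logarithmic factors. The method computes $d$ consecutive steps of a slice sampler simultaneously, by a fixed-point iteration whose convergence follows from an entropy argument.

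## 1 Introduction

When a dataset is divided among $C$ machines, or shards, the posterior factorises into $C$ subposteriors, and no machine can evaluate it alone. The fusion problem is to sample from this product without pooling the data.

The cheapest approaches communicate once. Consensus Monte Carlo (Scott et al., 2016) averages subposterior draws, and in general has an irreducible error outside the Gaussian case. Methods based on density estimation (Neiswanger et al., 2014) or regression (Carlotti et al., 2026) are more flexible, but their nonparametric rates deteriorate with the dimension. Monte Carlo Fusion, Bayesian Fusion and its divide-and-conquer version (Dai et al., 2019, 2023; Chan et al., 2023) target the product itself, at a much higher cost.

Pagani, Johansen and Roberts (2026) single out the lack of a method that combines scalability with control of the error. Their Approximate Bayesian Fusion (ABF) replaces the path integrals of Bayesian Fusion by a quadrature rule. They prove that the resulting bias is at most of the order of the square root of the time step. This result does not say how many particles are needed, so it leaves open how the total cost depends on the dimension.

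Iterative methods give complete cost bounds, but they trade the number of synchronisations against the volume of communication. For split Gibbs samplers, the known bounds on the number of rounds are polynomial in $d$ and $1/\varepsilon$ (Vono et al., 2022). Table 1 shows what follows from distributing the best general-purpose samplers.

| Method | Rounds | Numbers sent per shard |
|---|---|---|
| Random walk Metropolis (Andrieu et al., 2024) | $\widetilde O(d)$ | $\widetilde O(d)$ |
| Parallel Metropolis (Grazzi and Zanella, 2025) | $\widetilde O(\sqrt d)$ | $\widetilde O(d)$ |
| Parallel Langevin (Anari et al., 2024) | $\operatorname{polylog}d$ | $\widetilde O(d^{3/2})$ |
| Parallel Langevin (Zhou and Sugiyama, 2025) | $O(\log d)$ | $\widetilde O(d^{2})$ |
| Sequential gradient queries (OpenAI, 2026) | $d^{o(1)}$ | $d^{1+o(1)}$ |
| This work | $\operatorname{polylog}d$ | $\widetilde O(d)$ |

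*Table 1. Cost of one draw from a smooth, strongly log-concave posterior with known mode, at fixed condition number and accuracy. The notation $\widetilde O$ hides powers of $\log d$.*

The last row cannot be reached by exchanging full gradients. Zhou and Suzuki (2026) show that $\exp\{\Omega(\log^{1/3}d)\}$ gradient queries are necessary, even for condition number $2$ and error $1/10$. This exceeds every power of $\log d$.

We introduce Slice Fusion, in which a shard reports values of its log density at $O(d)$ different points in each round. Our contributions are the following.

1. **A scalable method with controlled error.** For a smooth posterior satisfying a log-Sobolev inequality with condition number $\kappa$, and given a suitable starting point and shared random numbers, Slice Fusion has error $\varepsilon$ after $O(\kappa\log^5(\kappa d/\varepsilon))$ rounds (Theorem 1). Each shard sends $2d$ numbers per round. For given $\kappa$, the number of shards affects only the length of these numbers, through a term $\log C$.
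2. **Parallel simulation of an exactly invariant chain.** Under smoothness and a condition on the starting point alone, $d$ consecutive steps of a slice sampler can be computed to high accuracy in logarithmically many parallel iterations (Propositions 1 and 2).
3. **Near-optimal communication.** Any method requires a shard to send $\Omega(d)$ bits in the worst case, even for Gaussian subposteriors (Proposition 4).

To our knowledge, Theorem 1 is new even for $C=1$. There it gives, for fixed $\kappa$, a derivative-free sampler with polylogarithmic depth and a near-linear number of density evaluations. Logarithmic depth is necessary for samplers that make polynomially many queries (Dogariu, 2026).

Our assumptions differ from those of ABF, whose bias bound needs no functional inequality. They exclude the Rosenbrock and funnel examples of Pagani et al. (2026). Slice Fusion evaluates the subposteriors and does not recombine draws from them. The results are theoretical, and we have not optimised the constants.

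Several ingredients are borrowed. Slice sampling along lines is described by Neal (2003), and our auxiliary Gaussian variable is a truncated, one-dimensional version of the one in the proximal sampler (Lee et al., 2021). Zoltowski et al. (2021) exploited the fact that a slice step is differentiable once its random inputs are fixed. Picard iteration was used for Langevin dynamics by Shen and Lee (2019), and for Metropolis chains by Grazzi and Zanella (2025), whose work is closest to ours. The main new step is the proof that, for slice steps, this iteration contracts over a block of length $d$.

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the error bounds, Section 5 discusses the inputs of the method, and Section 6 concludes. The proofs are in Appendix A.

## 2 The fusion problem

### 2.1 The fusion target

Shard $c$ holds a positive function $f_c$ on $\mathbb R^d$. The target is the probability density
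$$
f(\theta)\propto\prod_{c=1}^C f_c(\theta).
$$
We write $V=-\log f$ and $V_c=-\log f_c$. Shard $c$ can evaluate $V_c$ up to an additive constant. Only differences of values will be used, and these satisfy
$$
V(\theta')-V(\theta)=\sum_{c=1}^C\{V_c(\theta')-V_c(\theta)\}.
$$

### 2.2 Communication

In one *round*, every shard sends a message to a coordinator, which then broadcasts a reply. Messages are bit strings whose lengths are determined by the preceding messages. Arithmetic within a machine is exact. All machines have access to the same random numbers, which in practice would come from a common seed. After the last round the coordinator returns a fused sample $\vartheta$.

## 3 Slice Fusion

The inputs are a Lipschitz constant $L$ for $\nabla V$, a number $\kappa\ge1$, a tolerance $\varepsilon\in(0,1/2]$ and a starting point $\theta_\circ$. For a sufficiently large absolute constant $A$, set
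$$
\Lambda=\log\frac{A\kappa d}{\varepsilon},\qquad \eta=\frac1{A\Lambda^2},\qquad B=\lceil A^2\kappa\Lambda^3\rceil, \tag{1}
$$
and
$$
\gamma=e^{-12\Lambda},\qquad J=\lceil\log_2(1/\gamma)\rceil,\qquad \nu=\gamma^2/32,\qquad \beta=e^{-5\Lambda}. \tag{2}
$$
The algorithm and the proofs measure $\theta$ in units of $\sqrt{\eta/L}$. In these units, $\nabla V$ is $\eta$-Lipschitz.

### 3.1 The slice transition

A transition uses a random input $\omega=(u,y,h,\xi)$ with four independent components:

- a direction $u$, uniform on the unit sphere;
- a centre $y$, with density $w(y)\propto e^{-y^2/2}\mathbf 1\{|y|\le1\}$;
- a height $h$, exponential with mean one;
- a position $\xi$, uniform on $[0,1]$.

Given the current state $\theta$, define
$$
\psi(s)=V(\theta+su)-V(\theta)+\tfrac12(s-y)^2-\tfrac12y^2,\qquad s\in[y-1,y+1]. \tag{3}
$$
Since $\eta\le1/2$, this function is $\frac12$-strongly convex, whether or not $V$ is convex. The slice $I=\{s:\psi(s)\le h\}$ is therefore an interval $[a,b]$ containing $0$. The next state is
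$$
\theta+\tau(\theta,\omega)\,u,\qquad\text{where}\quad \tau(\theta,\omega)=(1-\xi)a+\xi b. \tag{4}
$$
Note that $|\tau|\le2$. We denote the transition kernel by $K$. It leaves $f$ exactly invariant (Lemma 1).

### 3.2 Computing one step across the shards

To evaluate $\psi(s)$, each shard rounds $V_c(\theta+su)-V_c(\theta)$ down to a multiple of $\nu/C$. The coordinator adds the results and obtains $\hat\psi(s)$ with $|\hat\psi(s)-\psi(s)|\le\nu$.

The endpoint $b$ is located by $J+2$ bisections of $[0,y+1]$. We keep the right half if $\hat\psi\le h+\nu$ at the midpoint, and the left half otherwise. Let $\hat b$ be the right end of the final interval, and compute $\hat a$ symmetrically. Substituting these values in Equation (4) gives a step $\hat\tau(\theta,\omega)$ with $|\hat\tau-\tau|\le\gamma$ (Lemma 2).

The coordinator broadcasts only the outcome of each comparison. From these bits, every shard can reconstruct the next trial point and the final step.

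### 3.3 Computing $d$ steps at once

Starting from $\theta_0$, a block of $d$ exact transitions satisfies
$$
\theta_t=\theta_0+\sum_{s=1}^t\tau(\theta_{s-1},\omega_s)\,u_s,\qquad t=0,\dots,d. \tag{5}
$$
The directions are known to all machines, so the whole path is described by its $d$ step lengths. We solve Equation (5) by Picard iteration, setting $\theta_t^{[0]}=\theta_0$ and
$$
\theta^{[j]}_t=\theta_0+\sum_{s=1}^t\hat\tau\big(\theta^{[j-1]}_{s-1},\omega_s\big)\,u_s. \tag{6}
$$
The $d$ terms on the right depend only on the previous iterate. Their $2d$ bisection searches can therefore share the same $J+2$ rounds.

> **Algorithm 1: Slice Fusion**
>
> 1. Draw $\theta$ uniformly from $\theta_\circ+[-\frac12,\frac12]^d$.
> 2. Repeat $B$ times:
>    - Set $\theta_0=\theta$ and draw new inputs $\omega_1,\dots,\omega_d$.
>    - For $j=1,\dots,J$, compute $\theta^{[j]}_1,\dots,\theta^{[j]}_d$ by Equation (6).
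>    - Draw $\zeta$ uniformly from $[-\beta,\beta]^d$ and set $\theta=\theta_d^{[J]}+\zeta$.
> 3. Return $\vartheta=\theta$.

The small perturbation $\zeta$ turns an error in position into an error in total variation. As a result, the errors of successive blocks add up without being amplified.

## 4 Controlling the numerical error

We use three assumptions. All of them concern the full posterior only.

**Assumption 1 (Smoothness).** The function $V$ is differentiable, and $\nabla V$ is $L$-Lipschitz.

Since $f$ is integrable, this implies that $V_\star=\inf V$ is finite.

**Assumption 2 (Starting point).** The starting point satisfies $V(\theta_\circ)-V_\star\le d$.

**Assumption 3 (Log-Sobolev inequality).** With $\alpha=L/\kappa$, every bounded, locally Lipschitz function $g$ satisfies
$$
\operatorname{Ent}_f(g^2):=\int g^2\log\frac{g^2}{\int g^2f}\,f\le\frac2\alpha\int\|\nabla g\|^2f.
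$$

Assumption 3 holds when $V$ is $\alpha$-strongly convex. It is preserved, with a different constant, by bounded perturbations of $V$. It also implies the Poincaré inequality $\alpha\operatorname{Var}_f(g)\le\int\|\nabla g\|^2f$ (Bakry et al., 2014, Chapter 5). The change of units in Section 3 preserves all three assumptions, with $L=\eta$ and $\alpha=\eta/\kappa$.

Our first result shows that the iteration converges geometrically over an entire block.

**Proposition 1 (Iteration error bound).** *Let Assumption 1 hold, and suppose that $V(\theta_0)-V_\star\le10d\Lambda$. For every $j\ge0$, the paths in Equations (5) and (6) satisfy*
$$
\mathbb E\min\Big\{1,\ \max_{t\le d}\|\theta_t^{[j]}-\theta_t\|\Big\}\le8\sqrt{\Lambda d}\,(2^{-j}+\gamma)+2e^{-12\Lambda}.
$$

*Proof.* See Section A.2.

The difficulty is that each step responds to an error through the curvature of $V$ at a different point. Assumption 1 allows a single error to be felt in full by all $d$ steps. A deterministic argument would then need $\eta$ to be of order $d^{-1/2}$.

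For such an accumulation to occur, however, the state $\theta_t$ must carry much information about the direction $u_t$ by which it was reached. An invariant chain can acquire this information only by reducing its relative entropy with respect to $f$. The total is therefore limited (Lemma 4), and an inverse polylogarithmic $\eta$ suffices.

Let $\mu_0$ be the initial distribution of Algorithm 1, and let $\hat\mu$ be the law of $\vartheta$. Let $R$ be the Metropolis kernel for $f$ whose proposed increments are uniform on $[-\beta,\beta]^d$. The kernel $P=K^dR$ leaves $f$ invariant. The next result compares the algorithm with this kernel, and does not need Assumption 3.

**Proposition 2 (Distance to the invariant chain).** *Under Assumptions 1 and 2, $\|\hat\mu-\mu_0P^B\|_{TV}\le\varepsilon/2$.*

*Proof.* See Section A.3.

**Proposition 3 (Mixing).** *Under Assumptions 1–3, $\|\mu_0P^B-f\|_{TV}\le\varepsilon/2$.*

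*Proof.* See Section A.5.

Combining these bounds with a count of the messages gives our main result.

**Theorem 1 (TV distance and cost bound).** *There is an absolute constant $A$ for which the following holds. Let Assumptions 1–3 hold, let $\varepsilon\in(0,1/2]$, and run Algorithm 1 in the model of Section 2.2 with the parameters in Equations (1) and (2). Then*
$$
\|\hat\mu-f\|_{TV}\le\varepsilon.
$$
*Every execution takes $O(\kappa\log^5(\kappa d/\varepsilon))$ rounds. In each round, each shard*

- *evaluates its own log density at no more than $3d$ points, and performs $O(d^2)$ other arithmetic operations;*
- *sends $2d$ integers of $O(\log(C\kappa d/\varepsilon))$ bits each;*
- *receives $2d$ bits.*

*All implied constants are absolute.*

*Proof.* See Section A.6.

**Remark 1.** Independent copies of the algorithm can share rounds. Hence $N$ independent, unweighted draws require the same number of rounds as one draw, with messages $N$ times as long.

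For fixed $\kappa$, each shard sends $d\operatorname{polylog}(Cd/\varepsilon)$ bits in total. The factor $d$ cannot be removed.

**Proposition 4 (Communication lower bound).** *For all sufficiently large $d$ and every $C$, there is a family of problems with Gaussian subposteriors, satisfying Assumptions 1–3 with $\kappa=1$ and $\theta_\circ=0$, that has the following property. Any protocol with total variation error at most $1/2$ on the whole family requires shard $1$ to send at least $d/6$ bits in some execution, regardless of the number of rounds.*

*Proof.* See Section A.7.

## 5 Practical implementation

### 5.1 Finding a starting point

Suppose that $V$ is $\alpha$-strongly convex and that the shards can evaluate gradients. Gradient descent with step $1/L$ multiplies $V-V_\star$ by at most $1-1/\kappa$ at each iteration. From a point with $V-V_\star=H>d$, for example a Consensus Monte Carlo draw, it reaches Assumption 2 after $\lceil\kappa\log(H/d)\rceil$ exchanges of gradients. In this case, a poor initial guess caused by disagreement between the shards has only a logarithmic cost.

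### 5.2 Preconditioning

Theorem 1 applies after any fixed linear change of variables, with $\kappa$ computed in the new coordinates. A natural choice uses the sum of the estimated subposterior precision matrices, as in Chan et al. (2023). A diagonal preconditioner requires one exchange of $d$ numbers per shard. A full preconditioner requires one exchange of $O(d^2)$ numbers, after which it can be reused for all draws.

## 6 Conclusion

For smooth, well-conditioned posteriors with a known starting point, fusion can be scalable and accurate at the same time. With shared random numbers, a polylogarithmic number of messages of size $O(d)$ suffices, and the cost grows only polylogarithmically in $1/\varepsilon$. Two properties of the slice transition make this possible. It is exactly invariant, so high accuracy does not require polynomially small steps. It also depends continuously on the state, so many steps can be computed together.

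Three questions remain. We do not know whether the factor $\kappa$ can be reduced to $\sqrt\kappa$ for strongly log-concave posteriors at the same message size. We do not know whether exact draws, as in Monte Carlo Fusion, are possible at a comparable cost. Finally, funnel-shaped posteriors would need a window that adapts to the local scale, which our analysis does not cover.

## References

Anari, N., Chewi, S. and Vuong, T.-D. (2024). Fast parallel sampling under isoperimetry. *COLT*.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Carlotti, P., Liu, S. and Yao, Y. (2026). Product Monte Carlo: expectation under a product of densities. arXiv:2610.12702.

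Chan, R. S. Y., Pollock, M., Johansen, A. M. and Roberts, G. O. (2023). Divide-and-conquer fusion. *J. Mach. Learn. Res.* 24.

Dai, H., Pollock, M. and Roberts, G. O. (2019). Monte Carlo fusion. *J. Appl. Probab.* 56.

Dai, H., Pollock, M. and Roberts, G. O. (2023). Bayesian fusion: scalable unification of distributed statistical analyses. *J. R. Stat. Soc. B* 85.

Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.

Goel, S., Montenegro, R. and Tetali, P. (2006). Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11.

Grazzi, S. and Zanella, G. (2025). Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.

Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Neal, R. M. (2003). Slice sampling. *Ann. Statist.* 31.

Neiswanger, W., Wang, C. and Xing, E. P. (2014). Asymptotically exact, embarrassingly parallel MCMC. *UAI*.

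OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Pagani, F., Johansen, A. M. and Roberts, G. O. (2026). Approximate Bayesian Fusion. arXiv:2610.41067.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Scott, S. L., Blocker, A. W., Bonassi, F. V., Chipman, H. A., George, E. I. and McCulloch, R. E. (2016). Bayes and big data: the consensus Monte Carlo algorithm. *Int. J. Manag. Sci. Eng. Manag.* 11.

Shen, R. and Lee, Y. T. (2019). The randomized midpoint method for log-concave sampling. *NeurIPS*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vono, M., Paulin, D. and Doucet, A. (2022). Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. *J. Mach. Learn. Res.* 23.

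Zhou, H. and Sugiyama, M. (2025). Parallel simulation for log-concave sampling and score-based diffusion models. *ICML*.

Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

Zoltowski, D., Cai, D. and Adams, R. P. (2021). Slice sampling reparameterization gradients. *NeurIPS*.

## Appendix A: Proofs from Section 4

Assumption 1 is in force in Sections A.1–A.6, with $L=\eta$. We write $x\lesssim x'$ when $x$ is at most $x'$ times an absolute constant that does not depend on $A$. Since $\Lambda\ge\log A$, taking $A$ large also makes $\Lambda$ large. In particular, $\eta\le1/2$, $d\le e^\Lambda$ and $B\le e^{3\Lambda}$.

We use two elementary bounds:
$$
\|\nabla V(\theta)\|^2\le2\eta\{V(\theta)-V_\star\},\qquad V(\theta+\tau u)\le V(\theta)+h+\tfrac12. \tag{7}
$$
The first follows by taking a gradient step of size $1/\eta$. The second follows from $\psi(\tau)\le h$.

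### A.1 Technical lemmas for the iteration error bound

**Lemma 1.** *Let $K_u$ be the slice transition with the direction $u$ held fixed. Then $K_u$ is $f$-reversible and positive semidefinite on $L^2(f)$, and hence so is $K$. Given $\theta$ and $u$, the density of $\tau$ at $s\in[0,1]$ is at least*
$$
\tfrac1{14}\min\{1,f(\theta+su)/f(\theta)\}.
$$

*Proof.* Let $\theta\sim f$, and write $\theta=\theta^\perp+ru$ with $\theta^\perp$ orthogonal to $u$. Put $m=r+y$ and $l=f(\theta)w(y)e^{-h}$. Then $(\theta^\perp,r,m,l)$ is uniform on the set
$$
\{0<l\le f(\theta^\perp+ru)\,w(m-r)\}.
$$
The section of this set at fixed $(\theta^\perp,m,l)$ is $r+I$. Thus $K_u$ redraws $\theta$ from its conditional law given $(\theta^\perp,m,l)$. This proves reversibility, and it gives
$$
\langle g,K_ug\rangle_f=\mathbb E\big[\mathbb E\{g(\theta)\mid\theta^\perp,m,l\}^2\big]\ge0.
$$

The density of $\tau$ at $s$ is $\mathbb E[\mathbf 1\{s\in I\}/|I|]\ge\frac12\mathbb P(s\in I)$. The event $\{y\ge1/2\}$ has probability at least $e^{-1/2}/4>1/7$. On this event $|s-y|\le y$ for $s\in[0,1]$, so $s\in I$ whenever $h\ge V(\theta+su)-V(\theta)$. The latter has probability $\min\{1,f(\theta+su)/f(\theta)\}$. ∎

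**Lemma 2.** *For all $\theta$ and $\omega$, we have $|\hat\tau(\theta,\omega)-\tau(\theta,\omega)|\le\gamma$ and $|\hat\tau(\theta,\omega)|\le2$.*

*Proof.* Let $[l,\hat b]$ be the final bisection interval. Its length is at most $2^{-J-1}\le\gamma/2$. Either $\hat b=y+1$ or $\psi(\hat b)>h$, so $\hat b\ge b$.

If $l>b$, then $\psi(l)\le h+2\nu$, $\psi(b)=h$ and $\psi'(b)\ge0$. Strong convexity gives $(l-b)^2/4\le2\nu$, that is, $l-b\le\gamma/2$. Hence $0\le\hat b-b\le\gamma$ in all cases. The left endpoint is treated in the same way. Finally, $\hat a$ and $\hat b$ lie in $[y-1,y+1]\subset[-2,2]$. ∎

The next lemma bounds the movement of a slice. What matters is that the bound involves the perturbation only on the *unperturbed* slice.

**Lemma 3 (Stability of a slice).** *Let $\psi$ and $\tilde\psi$ be continuously differentiable and $\frac12$-strongly convex on a compact interval of positive length containing $0$, with $\psi(0)=\tilde\psi(0)=0$. For $h>0$, let $I=[a,b]=\{\psi\le h\}$ and $[\tilde a,\tilde b]=\{\tilde\psi\le h\}$. Then*
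$$
\max\{|\tilde a-a|,|\tilde b-b|\}\le16m,\qquad\text{where}\quad m=\frac1{|I|}\int_I|\tilde\psi'-\psi'|.
$$

*Proof.* By symmetry, it suffices to consider $\Delta=|\tilde b-b|$. The function $F=\tilde\psi-\psi$ vanishes at $0\in I$, and its total variation on $I$ is $m|I|$.

Suppose that $\tilde b>b$. Then $\psi(b)=h\ge\psi(a)$. It follows that $\tilde\psi(b)\ge h-m|I|$ and $\tilde\psi(b)-\tilde\psi(a)\ge-m|I|$. Strong convexity gives $\tilde\psi'(b)\ge|I|/4-m$, and then
$$
h\ge\tilde\psi(\tilde b)\ge h-m|I|+\Delta\Big(\frac{|I|}4-m\Big)+\frac{\Delta^2}4=h+(|I|+\Delta)\Big(\frac\Delta4-m\Big).
$$
Thus $\Delta\le4m$.

Suppose that $\tilde b<b$, and set $s=\max\{\tilde b,(a+b)/2\}$. Since $\tilde b\ge0\ge a$, we have $s-a\ge|I|/2$ and $b-s\ge\Delta/2$. Moreover $\tilde\psi(s)\ge h$, while strong convexity gives $\psi(s)\le h-(s-a)(b-s)/4$. Therefore $m|I|\ge F(s)\ge|I|\Delta/16$. ∎

The following lemma is the centre of the argument. Its passage from mutual information to a second moment is of a kind used in adaptive data analysis (Russo and Zou, 2016).

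**Lemma 4 (The state reveals little about the last direction).** *Let $\theta_0$ be deterministic, put $H=V(\theta_0)-V_\star$, and let $\theta_t$ follow Equation (5). For every bounded measurable $G:\mathbb R^d\to\mathbb R^d$,*
$$
\sum_{t=1}^d\mathbb E\langle G(\theta_t),u_t\rangle^2\lesssim\Big(\log(2d)+\frac Hd\Big)\sup_\theta\|G(\theta)\|^2.
$$

*Proof.* We may assume that $\|G\|\le1$, so the term $t=1$ is at most one. Let $\sigma$ be the uniform law on the sphere. Let $D_t=\mathrm{KL}(\operatorname{Law}(\theta_t)\,\|\,f)$, and let $\mathcal I_t$ be the mutual information between $\theta_t$ and $u_t$.

**Entropy after one step.** Let $\Omega_d$ be the area of the unit sphere. Comparing the unit ball with an inscribed cube gives $\Omega_d\ge2d^{-d/2}$. Consider the law with density $\frac12\Omega_d|s|^{d-1}f(\theta_0+su)$ with respect to $\sigma(du)\,ds$. Its image under $(u,s)\mapsto\theta_0+su$ is $f$.

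Given $(y,h)$, the pair $(u,\tau)$ has density $\mathbf 1\{s\in I\}/|I|$ with respect to the same measure. Convexity of relative entropy and the data processing inequality yield
$$
D_1\le\mathbb E\Big[V(\theta_1)+\log\frac1{|I|}+(d-1)\log\frac1{|\tau|}\Big]+\frac d2\log d.
$$
By Equation (7), $\mathbb EV(\theta_1)\le V(\theta_0)+3/2$. Since $\tau$ is uniform on $I$, we have $\mathbb E[\log(1/|\tau|)\mid I]\le\log(2e/|I|)$.

Equation (7) also shows that $|\psi'|\le\sqrt H+2$ on $[y-1,y+1]$. This interval contains $[0,1]$ or $[-1,0]$, so $|I|\ge\min\{1,h/(\sqrt H+2)\}$. Hence
$$
\mathbb E\log(1/|I|)\le1+\log(\sqrt H+2)\lesssim\log(2d)+H/d.
$$
It follows that $D_1-V_\star\lesssim H+d\log(2d)$. In particular, $D_1$ is finite.

On the other hand, $\theta_d$ lies in a fixed cube of side $4d$, whose mass under $f$ is at most $e^{-V_\star}(4d)^d$. Thus $D_d\ge V_\star-d\log(4d)$, and
$$
D_1-D_d\lesssim H+d\log(2d). \tag{8}
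$$

**Information is bounded by the loss of entropy.** Fix $t\ge2$. The direction $u_t$ is independent of $\theta_{t-1}$. By Lemma 1, the transition from $(\theta_{t-1},u_t)$ to $(\theta_t,u_t)$ preserves $f\otimes\sigma$. Data processing and the chain rule give
$$
D_{t-1}=\mathrm{KL}\big(\operatorname{Law}(\theta_{t-1},u_t)\,\|\,f\otimes\sigma\big)\ge\mathrm{KL}\big(\operatorname{Law}(\theta_t,u_t)\,\|\,f\otimes\sigma\big)=D_t+\mathcal I_t.
$$
Therefore $\sum_{t=2}^d\mathcal I_t\le D_1-D_d$.

**From information to correlation.** For $\|v\|\le1$ and $u\sim\sigma$, the even moments of $\sqrt d\,\langle v,u\rangle$ are at most those of a standard normal variable. Hence $\mathbb E\exp\{d\langle v,u\rangle^2/4\}\le\sqrt2$. Applying the variational formula for relative entropy to $\mathcal I_t$ gives
$$
\frac d4\,\mathbb E\langle G(\theta_t),u_t\rangle^2\le\mathcal I_t+\log\sqrt2.
$$
Summing over $t=2,\dots,d$ and using Equation (8) completes the proof. ∎

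### A.2 Proof of Proposition 1 (Iteration error bound)

Let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$, and define the decreasing events
$$
\mathcal G_t=\Big\{h_s\le13\Lambda\text{ for all }s\le t,\quad\Big\|\sum_{s\le t}u_su_s^\top\Big\|_{\mathrm{op}}\le13\Lambda\Big\}\in\mathcal F_t.
$$
We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If independent positive semidefinite $d\times d$ matrices have norm at most one and their expectations sum to the identity, then their sum has norm at least $x\ge1$ with probability at most $d(e/x)^x$. Taking $x=13\Lambda$ and adding a union bound for the heights gives
$$
\mathbb P(\mathcal G_d^c)\le2de^{-13\Lambda}\le2e^{-12\Lambda}. \tag{9}
$$
On $\mathcal G_t$, Equation (7) gives $V(\theta_t)-V_\star\le24d\Lambda$. On the same event, for any real numbers $z_s$ and any $S\subset\{1,\dots,t\}$,
$$
\Big\|\sum_{s\in S}z_su_s\Big\|^2\le13\Lambda\sum_{s\in S}z_s^2. \tag{10}
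$$

**A contraction estimate.** Let $z_1,\dots,z_d$ be a bounded sequence adapted to $(\mathcal F_t)$. Define
$$
\|z\|_*^2=\sum_{t=1}^d\mathbb E[z_t^2\mathbf 1_{\mathcal G_{t-1}}],\qquad\delta_t=\sum_{s\le t}z_su_s,
$$
and
$$
z_t'=\tau(\theta_{t-1}+\delta_{t-1},\omega_t)-\tau(\theta_{t-1},\omega_t).
$$
We claim that
$$
\|z'\|_*\le\tfrac12\|z\|_*. \tag{11}
$$

Apply Lemma 3 to the functions in Equation (3) based at $\theta_{t-1}$ and at $\theta_{t-1}+\delta_{t-1}$. Write $I_t$ for the slice of the exact chain. By Jensen's inequality,
$$
(z'_t)^2\le\frac{256}{|I_t|}\int_{I_t}\big\langle\nabla V(\theta_{t-1}+su_t+\delta_{t-1})-\nabla V(\theta_{t-1}+su_t),\,u_t\big\rangle^2\,ds.
$$
Given $\mathcal F_{t-1}$ and $(u_t,y_t,h_t)$, the exact step is uniform on $I_t$. Consequently,
$$
\mathbb E[(z_t')^2\mid\mathcal F_{t-1}]\le256\,\mathbb E\big[\langle\nabla V(\theta_t+\delta_{t-1})-\nabla V(\theta_t),u_t\rangle^2\mid\mathcal F_{t-1}\big]. \tag{12}
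$$

The vector field in Equation (12) changes with $t$, so Lemma 4 does not apply directly. We decompose it dyadically, as in the Rademacher–Menshov inequality. Call a set $S=\{S_-+1,\dots,S_+\}\subset\{1,\dots,d\}$ dyadic if $S_-=i2^k$ and $S_+=(i+1)2^k$ for integers $i,k\ge0$.

Let $\ell=1+\lfloor\log_2d\rfloor\lesssim\Lambda$. Each index belongs to at most $\ell$ dyadic sets. Each set $\{1,\dots,t-1\}$ is a disjoint union of at most $\ell$ dyadic sets. Define
$$
G_S(\theta)=\nabla V(\theta+\delta_{S_+})-\nabla V(\theta+\delta_{S_-}).
$$
This field is $\mathcal F_{S_+}$-measurable, and its norm is at most $\eta\|\sum_{s\in S}z_su_s\|$ everywhere.

The field in Equation (12) is the sum of the $G_S$ over the sets that make up $\{1,\dots,t-1\}$. We apply the Cauchy–Schwarz inequality to this sum. Since $\mathcal G_{t-1}\subset\mathcal G_{S_+}$ for $t>S_+$, we obtain
$$
\|z'\|_*^2\le256\,\ell\sum_{S\text{ dyadic}}\mathbb E\Big[\mathbf 1_{\mathcal G_{S_+}}\sum_{t=S_++1}^d\langle G_S(\theta_t),u_t\rangle^2\Big].
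$$

Conditionally on $\mathcal F_{S_+}$, the field $G_S$ is fixed, and the exact chain starts afresh from $\theta_{S_+}$. On $\mathcal G_{S_+}$, Lemma 4 therefore applies with $H\le24d\Lambda$. Together with Equation (10), it gives
$$
\|z'\|_*^2\lesssim\ell\,\eta^2\Lambda^2\sum_{S\text{ dyadic}}\ \sum_{s\in S}\mathbb E[z_s^2\mathbf 1_{\mathcal G_{s-1}}]\le\ell^2\eta^2\Lambda^2\|z\|_*^2\lesssim A^{-2}\|z\|_*^2.
$$
This proves Equation (11) for large $A$.

**The iterates.** Let $z_t^{[j]}$ be the difference between the $t$-th step length of iterate $j$ and that of the exact chain. By Equation (6), this sequence is bounded and adapted, and the corresponding $\delta_t$ equals $\theta_t^{[j]}-\theta_t$.

We have $\|z^{[0]}\|_*\le2\sqrt d$. Lemma 2 and Equation (11) give $\|z^{[j+1]}\|_*\le\frac12\|z^{[j]}\|_*+\gamma\sqrt d$. Hence $\|z^{[j]}\|_*\le2\sqrt d\,(2^{-j}+\gamma)$. By Equation (10),
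$$
\mathbb E\Big[\mathbf 1_{\mathcal G_d}\max_{t\le d}\|\theta_t^{[j]}-\theta_t\|\Big]\le\sqrt{13\Lambda}\,\|z^{[j]}\|_*\le8\sqrt{\Lambda d}\,(2^{-j}+\gamma).
$$
Adding the probability in Equation (9) proves the proposition. ∎

### A.3 Proof of Proposition 2 (Distance to the invariant chain)

By Assumption 2 and Equation (7), every point of the initial cube satisfies
$$
V\le V_\star+d+\tfrac12d\sqrt{2\eta}+\tfrac18\eta d\le V_\star+2d.
$$
Hence $\mu_0\le e^{V_\star+2d}f$. Invariant kernels preserve this inequality. The law $\mu$ of any state of the invariant chain, including the states within a block, therefore satisfies
$$
\mu\le e^{V_\star+2d}f. \tag{13}
$$
All states in the first $B$ blocks lie in a fixed cube of side at most $7Bd\le e^{5\Lambda}$. It follows that
$$
\mu\{V-V_\star>10d\Lambda\}\le e^{2d-10d\Lambda}e^{5d\Lambda}\le e^{-4\Lambda}. \tag{14}
$$

Let $\hat P$ be the kernel of one block of Algorithm 1. By telescoping,
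$$
\|\mu_0\hat P^B-\mu_0P^B\|_{TV}\le\sum_{i=0}^{B-1}\int\|\hat P(\theta,\cdot)-P(\theta,\cdot)\|_{TV}\;\mu_0P^i(d\theta). \tag{15}
$$
Let $P_0$ consist of $d$ exact slice steps followed by the addition of $\zeta$, with no Metropolis correction. We compare both $P$ and $\hat P$ with $P_0$.

The distance between $P$ and $P_0$ is at most the probability that $R$ rejects. At a point with $V-V_\star\le10d\Lambda$, Equation (7) gives $\|\nabla V\|^2\le d$. The rejection probability there is at most $d\beta+\eta d\beta^2/2\le2e^{-4\Lambda}$. By Equation (14), the average rejection probability is at most $3e^{-4\Lambda}$.

Two uniform laws on cubes of side $2\beta$, whose centres differ by $\delta$, are at distance at most $\frac{\sqrt d}{2\beta}\min\{1,\|\delta\|\}$. We run $\hat P$ and $P_0$ with the same inputs $\omega_t$. If $V(\theta)-V_\star\le10d\Lambda$, Proposition 1 gives
$$
\|\hat P(\theta,\cdot)-P_0(\theta,\cdot)\|_{TV}\le\frac{\sqrt d}{2\beta}\big(16\sqrt{\Lambda d}+2\big)e^{-12\Lambda}\le e^{-4\Lambda}.
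$$
The remaining starting points contribute at most $e^{-4\Lambda}$, again by Equation (14).

Each term in Equation (15) is thus at most $5e^{-4\Lambda}$. Their sum is at most $5e^{-\Lambda}\le5\varepsilon/A\le\varepsilon/2$. ∎

### A.4 A technical lemma for the mixing bound

We use the spectral profile approach (Goel et al., 2006), which Andrieu et al. (2024) applied to random walk Metropolis. Here the required inequality is derived from Assumption 3 by smoothing. Let $\mathcal E(g)=\langle g,g-Kg\rangle_f$. Norms of functions are taken with respect to $f$.

**Lemma 5.** *Let Assumptions 1 and 3 hold. Suppose that $0\le g\le e^{d\Lambda}$, that $\int gf=1$, and that $v=\operatorname{Var}_f(g)\ge\varepsilon^2$. Then*
$$
\mathcal E(g)\gtrsim\frac\alpha d\,v\log(e+v).
$$

*Proof.* **A smoothing kernel.** Let $r$ have density $p(r)=4\sin^2(2\pi r)$ on $[\frac12,1]$, and let $q$ be the density of $ru$, with $u$ an independent uniform direction. Then $q(x)\propto p(\|x\|)\|x\|^{1-d}$ is continuously differentiable. For any unit vector $n$,
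$$
\int\langle n,\nabla\log q\rangle^2q=\frac1d\,\mathbb E\Big(\frac{p'(r)}{p(r)}-\frac{d-1}r\Big)^2\le\frac{2(16\pi^2+4d^2)}d\lesssim d. \tag{16}
$$
Define
$$
k(\theta,\theta')=q(\theta'-\theta)\min\{1,f(\theta')/f(\theta)\},\qquad\bar k(\theta)=\int k(\theta,\theta')\,d\theta'.
$$
For $\|x\|\le1$, at least one of the two increments $V(\theta\pm x)-V(\theta)$ is at most $\eta/2$. Hence $\bar k\ge\frac12e^{-\eta/2}\ge\frac13$. Set
$$
\tilde g(\theta)=\frac1{\bar k(\theta)}\int k(\theta,\theta')g(\theta')\,d\theta',\qquad\Gamma(\theta)=\int k(\theta,\theta')\{g(\theta')-g(\theta)\}^2\,d\theta'.
$$
Since $p\le4$, Lemma 1 gives $\int\Gamma f\le112\,\mathcal E(g)$. Jensen's inequality gives $(\tilde g-g)^2\le3\Gamma$. We also have $f(\theta)k(\theta,\theta')\le f(\theta')q(\theta'-\theta)$. Therefore
$$
\|\tilde g-g\|_2^2\le336\,\mathcal E(g),\qquad\|\tilde g\|_1\le3. \tag{17}
$$

**The gradient of $\tilde g$.** The function $\tilde g$ is bounded and locally Lipschitz. For almost every $\theta$,
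$$
\nabla\tilde g(\theta)=\frac1{\bar k(\theta)}\int\nabla_\theta k(\theta,\theta')\{g(\theta')-\tilde g(\theta)\}\,d\theta'.
$$
For a unit vector $n$, we have $|\langle n,\nabla_\theta k\rangle|\le k\,\{|\langle n,\nabla\log q(\theta'-\theta)\rangle|+\|\nabla V(\theta)\|\}$. A mean minimises squared error, so $\int k\,\{g(\theta')-\tilde g(\theta)\}^2d\theta'\le\Gamma(\theta)$. The Cauchy–Schwarz inequality and Equation (16) then yield
$$
\|\nabla\tilde g\|^2\lesssim(d+\|\nabla V\|^2)\,\Gamma. \tag{18}
$$

Large gradients are handled by a standard sub-Gaussian estimate. For $x\in\mathbb R^d$, smoothness gives $V(\theta-x)\le V(\theta)-\langle x,\nabla V(\theta)\rangle+\eta\|x\|^2/2$. Hence $\int e^{\langle x,\nabla V\rangle}f\le e^{\eta\|x\|^2/2}$. Averaging over $x\sim\mathcal N(0,I_d/(2\eta))$ shows that $\int e^{\|\nabla V\|^2/(4\eta)}f\le2^{d/2}$.

Since $\Gamma\le e^{2d\Lambda}$ and $1/\eta=A\Lambda^2$, it follows that
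$$
\int_{\{\|\nabla V\|^2>d\}}\|\nabla V\|^2\,\Gamma f\le8\eta\,2^{d/2}e^{2d\Lambda-d/(8\eta)}\le e^{-10\Lambda}.
$$
Integrating Equation (18) now gives
$$
\int\|\nabla\tilde g\|^2f\lesssim d\,\mathcal E(g)+e^{-10\Lambda}. \tag{19}
$$

**Conclusion.** Since $v\le e^{d\Lambda}$, we have $(\alpha/d)\log(e+v)\le2\eta\Lambda\le1$. The lemma therefore holds if $\mathcal E(g)\ge v/1344$.

Otherwise, Equation (17) gives $\|\tilde g-g\|_2^2\le v/4$, and so $\operatorname{Var}_f(\tilde g)\ge v/4$. The Poincaré inequality then gives $\int\|\nabla\tilde g\|^2f\ge\alpha v/4$. Assumption 3 and Jensen's inequality give
$$
\frac2\alpha\int\|\nabla\tilde g\|^2f\ge\operatorname{Ent}_f(\tilde g^2)\ge\|\tilde g\|_2^2\log\frac{\|\tilde g\|_2^2}{\|\tilde g\|_1^2}\ge\frac v4\max\Big\{0,\log\frac v{36}\Big\}.
$$
Together, these bounds show that $\int\|\nabla\tilde g\|^2f\gtrsim\alpha v\log(e+v)$. Finally, $\alpha v\ge\varepsilon^2/(A\kappa\Lambda^2)\ge e^{-3\Lambda}$. For large $A$, the last term in Equation (19) can therefore be absorbed. ∎

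### A.5 Proof of Proposition 3 (Mixing)

By the Poincaré inequality, the covariance of $f$ is at most $I_d/\alpha$. Gaussian laws maximise entropy for a given covariance, so
$$
V_\star\le\int Vf\le\frac d2\log\frac{2\pi e}\alpha.
$$
Since $1/\alpha=A\kappa\Lambda^2\le e^\Lambda\Lambda^2$, we have $V_\star+2d\le d\Lambda$ for large $A$. By Equation (13), the density $g$ of the invariant chain with respect to $f$ is always at most $e^{d\Lambda}$.

Let $v=\operatorname{Var}_f(g)$, so that initially $\log v\le d\Lambda$. Neither $K$ nor $R$ increases $v$. Since $K$ is reversible and positive semidefinite, $\operatorname{Var}_f(Kg)\le v-\mathcal E(g)$.

By Lemma 5, as long as $v\ge\varepsilon^2$, each application of $K$ decreases $\log v$ by at least $\lambda\max\{1,\log v\}$, where $\lambda\gtrsim\alpha/d$. After $\lceil\lambda^{-1}\log(d\Lambda)\rceil$ applications we have $\log v\le1$. After a further $\lceil\lambda^{-1}\{1+2\log(1/\varepsilon)\}\rceil$ applications we have $v\le\varepsilon^2$.

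The number of applications needed is thus $\lesssim d\Lambda/\alpha$. The kernel $P^B$ contains $Bd\ge Ad\Lambda/\alpha$ of them, which is enough for large $A$. The total variation distance is then at most $\frac12\sqrt v\le\varepsilon/2$. ∎

### A.6 Proof of Theorem 1 (TV distance and cost bound)

The error bound follows from Propositions 2 and 3. The number of rounds is $BJ(J+2)=O(\kappa\Lambda^5)$, and $\Lambda=O(\log(\kappa d/\varepsilon))$.

In each round, a shard evaluates $V_c$ at no more than $d$ base points and $2d$ trial points. It forms these points in $O(d^2)$ operations from the shared random numbers and the earlier broadcasts. It reports $2d$ rounded differences and receives the outcomes of $2d$ comparisons.

It remains to bound the length of a report. The individual differences may be arbitrarily large, but their sum is not. In every execution, all base and trial points lie within distance $e^{5\Lambda}$ of $\theta_\circ$. On this ball, $\|\nabla V\|\le\sqrt d+\eta e^{5\Lambda}\le e^{5\Lambda}$. Hence $|V(\theta+su)-V(\theta)|\le2e^{5\Lambda}$ for every difference that is requested.

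In units of $\nu/C$, the rounded differences are integers whose sum has absolute value at most $3Ce^{5\Lambda}/\nu$. Let $M$ be the smallest power of two exceeding $6Ce^{5\Lambda}/\nu$. Each shard sends its integer modulo $M$, and the coordinator recovers the sum exactly. A report therefore has $\log_2M=O(\Lambda+\log C)$ bits. ∎

### A.7 Proof of Proposition 4 (Communication lower bound)

For $m\in\{-1,1\}^d$, take $f_1=\mathcal N(Cm,CI_d)$, and take $f_c=\mathcal N(0,CI_d)$ for $c\ge2$. Then $f=\mathcal N(m,I_d)$, and Assumptions 1–3 hold with $L=\kappa=1$ and $\theta_\circ=0$.

Under $f$, each coordinate independently has the same sign as the corresponding coordinate of $m$, with probability greater than $0.84$. The event $\{\langle\operatorname{sign}\vartheta,m\rangle\ge d/2\}$ thus has probability tending to one. For large $d$, a protocol with error at most $1/2$ must give this event probability at least $1/4$.

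Now let $m$ be uniform, and suppose that shard $1$ never sends more than $b$ bits. Once all random numbers are fixed, the output takes at most $2^b$ values as $m$ varies. For each fixed value, Hoeffding's inequality bounds the probability of the event by $e^{-d/8}$. Hence $1/4\le2^be^{-d/8}$, which gives $b\ge d/6$ for large $d$. ∎
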